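# RELAXATION OF METROPOLIS SAMPLERS ON PRODUCT SPACES WITHOUT SEPARABILITY

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 60J10, 65C05, 68Q17.

*Key words and phrases.* Metropolis sampler, mixing time, directional amplitude, lower bounds.

**ABSTRACT.** Mathé showed that Metropolis samplers for separable energies on a product of $d$ finite sets mix in $O(d\log d)$ steps, given bounded directional amplitudes and a minorization of the proposals. We determine what remains of this when only the amplitudes $\Delta_1,\dots,\Delta_d$ are prescribed. For bounded amplitudes, components of even size and symmetric proposals with a fixed minorization, the worst mixing time has exact order

$$d\log(2d)+d\,\frac{\prod_j\cosh(\Delta_j/2)}{(1+\sum_j\Delta_j^2)^{1/2}}.$$

For arbitrary amplitudes we also find how many states any sampler must inspect, up to a factor polynomial in the dimension, the amplitudes and the component sizes. We close with an application to grids.

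## 1. INTRODUCTION, BACKGROUND

A sampler on a large product space is useful only if it can leave most states unvisited. Let $X=\prod_{j=1}^dX_j$ with $2\le n_j:=|X_j|<\infty$, and let $\Pi_f\propto e^{-f}$ be the Boltzmann distribution of an energy $f\colon X\to\mathbb R$. On each $X_j$ fix a symmetric transition matrix with $P_j(\xi,\eta)\ge\varepsilon/n_j$, where $\varepsilon>0$. The Metropolis sampler $P_f$ chooses $j$ uniformly, proposes a new $j$-th component according to $P_j$, and accepts the move from $x$ to $y$ with probability $e^{-(f(y)-f(x))^+}$. The mixing time $K(P)$ of a chain is the first time at which its variation distance from stationarity is at most $1/(2e)$ for every starting point.

Mathé [11, Prop. 4] proved

$$K(P_f)\le C\varepsilon^{-1}e^{\Delta_f}\,d\log d \tag{1}$$

for *separable* energies $f(x)=\sum_jf_j(x_j)$. Here $\Delta_f$ is the maximal directional amplitude, that is, the largest change of $f$ caused by changing one component. He concluded that only a small portion of the grid $\mathbb Z_n^d$ need be visited when $\Delta_f\ll d\log n$. He also stressed that the product structure is a serious restriction.

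Both conclusions make sense without separability, and we determine how far they extend. Let $\mathcal F$ be the class of all $f$ with $|f(x)-f(y)|\le\Delta_j$ whenever $x$ and $y$ differ in component $j$ only. Put

$$M:=\prod_{j=1}^d\cosh(\Delta_j/2),\qquad L:=\Big(1+\sum_{j=1}^d\Delta_j^2\Big)^{1/2}.$$

For bounded amplitudes, even $n_j$ and fixed $\varepsilon$, Theorem 1 shows that the worst mixing time over $\mathcal F$ has order $d\log(2d)+dM/L$. For small amplitudes the order in (1) therefore survives up to $\sum_j\Delta_j^2\sim8\log\log d$, and no further. Theorem 2 treats arbitrary algorithms, up to polynomial factors. There $M$ is replaced by an explicit number, which is at most $\prod_j\cosh(\Delta_j/4)$ and tends to this value as the components grow.

The perturbation argument of Holley and Stroock [8] applies to $\mathcal F$, but it loses a factor exponential in $\sum_j\Delta_j$. Criteria of Dobrushin type [10] require control of the interactions, which we do not assume. More is known in continuous spaces, where Lipschitz perturbations were studied by Aida and Shigekawa [1]. For a $b$-Lipschitz perturbation of the Gaussian potential, Brigati and Pedrotti [3] construct a transport map with Lipschitz constant $\exp(b^2/2+2b)$. They also discuss a double well, due to Fathi, Mikulincer and Shenfeld, of which our slow example is the discrete counterpart. The number of function values needed for exact sampling in that Gaussian setting is determined in [14].

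We know of no earlier sharp rates on finite product spaces. The Gaussian rate is not the right one there: for amplitudes of order one, $M$ is exponentially smaller than $\exp(\sum_j\Delta_j^2/8)$.

Our upper bounds use Marton's sequential coupling [9]. Gozlan, Roberto, Samson and Tetali [5] interpolate along such couplings to prove convexity of the entropy. The new step here is a choice of switching times which bounds the interpolating distributions *pointwise*, with the optimal constant.

We write $\mu(\phi)$ for expectations, $H(p|\mu)$ for relative entropy, and $U,U_j$ for the uniform distributions on $X,X_j$. For a positive distribution $\mu$, let $E_j=E_j^\mu$ resample component $j$ from its conditional distribution. Put $D_j\phi:=\phi-E_j\phi$ and

$$\mathcal D_\mu(\phi):=\sum_j\mu\big((D_j\phi)^2\big)=\tfrac12\sum_j\sum_{x,y}\mu(x)E_j(x,y)\big(\phi(x)-\phi(y)\big)^2 .$$

From [2] we use Hoeffding's lemma, $\log\nu(e^\phi)\le\nu(\phi)+(\max\phi-\min\phi)^2/8$, and the inequality $p(\phi)\le H(p|\nu)+\log\nu(e^\phi)$. For a product distribution $\nu$ we also use

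$$\operatorname{Var}_\nu\phi\le\mathcal D_\nu(\phi),\qquad H(p|\nu)\le\sum_jH(p\,|\,pE_j^\nu). \tag{2}$$

**Lemma 1.** *Let $\nu$ be a positive product distribution and let $\mu=g\nu$ be a distribution with $\log g\in\mathcal F$. For every distribution $p$,*

$$H(p|\mu)\le2H(p|\nu)+\tfrac12\sum_j\Delta_j^2,\qquad H(p|\nu)\le2H(p|\mu)+\tfrac12\sum_j\Delta_j^2 .$$

*Proof.* Write $g=\prod_jk_j$, where $k_j$ is the conditional density of $x_j$ given $x_1,\dots,x_{j-1}$. As a function of $x_j$ it satisfies $\max k_j\le e^{\Delta_j}\min k_j$. The inequalities of Hoeffding and Jensen give $-\Delta_j^2/8\le\nu_j(\log k_j)\le0$. By Hoeffding's lemma again, $\nu_j(k_j^2)$ and $\nu_j(1/k_j)$ are at most $e^{\Delta_j^2/2}$. Hence $\nu(g^2)$ and $\nu(1/g)$ are at most $\exp(\sum_j\Delta_j^2/2)$.

Now combine $H(p|\nu)-H(p|\mu)=p(\log g)$ with

$$p(\log g)\le H(p|\mu)+\log\nu(g^2),\qquad -p(\log g)\le H(p|\nu)+\log\nu(1/g).\qquad\square$$

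The hyperbolic cosine enters through a form of the classical generalized Kantorovich constant. The function $\psi(x):=\log(\sinh x/x)$, with $\psi(0)=0$, is convex and has $0\le\psi'\le1$ on $[0,\infty)$. For $\tau\ge0$, $\lambda\in[0,1]$ and $\bar\lambda:=1-\lambda$, let

$$s_\lambda:=\tau+\psi(\lambda\tau)-\psi(\bar\lambda\tau),\qquad \gamma_\lambda(\tau):=\exp\big(\psi(\tau)-\lambda\psi(\lambda\tau)-\bar\lambda\psi(\bar\lambda\tau)\big).$$

Then $s_\lambda+s_{\bar\lambda}=2\tau$ and $\gamma_\lambda=\gamma_{\bar\lambda}\ge1$. Both $s_\lambda$ and its $\lambda$-derivative $\dot s_\lambda$ lie in $[0,2\tau]$.

**Lemma 2.** *For $0<\lambda<1$ the following hold.*

(a) $\bar\lambda+\lambda e^x=\gamma_\lambda(\tau)e^{\lambda x}$ *for $x=s_\lambda$ and for $x=s_\lambda-2\tau$.*

(b) $\gamma_\lambda(\tau)\le\cosh(\tau/2)\exp\big(-\tau\psi'(\tau/2)(\lambda-\tfrac12)^2\big)$.

(c) *If $0\le u\le1$ and $\kappa=(u/4-\tau)^+$, then* $(1-u)^\lambda+\lambda u\,e^{\bar\lambda(s_\lambda+\kappa)}\le\gamma_\lambda(\tau)$.

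*Proof.* For $x=s_\lambda$, assertion (a) is the identity $\sinh(\bar\lambda\tau)+e^\tau\sinh(\lambda\tau)=e^{\lambda\tau}\sinh\tau$. Exchanging $\lambda$ and $\bar\lambda$ gives it for $x=-s_{\bar\lambda}=s_\lambda-2\tau$.

The function $\lambda\psi(\lambda\tau)+\bar\lambda\psi(\bar\lambda\tau)$ is symmetric about $1/2$, with second derivative at least $2\tau\psi'(\tau/2)$. Since $\gamma_{1/2}(\tau)=\cosh(\tau/2)$, this proves (b).

Let $u_0:=1-e^{-s_\lambda}\le2\tau$. By (a), the tangent of the concave function $(1-u)^\lambda$ at $u_0$ is $\gamma_\lambda-\lambda ue^{\bar\lambda s_\lambda}$. Beyond $u_0$ the second derivative is at most $-\lambda\bar\lambda e^{\bar\lambda s_\lambda}$. Moreover $((u-u_0)^+)^2\ge u(u-4\tau)^+=4u\kappa$. Thus

$$\gamma_\lambda-(1-u)^\lambda\ge\lambda ue^{\bar\lambda s_\lambda}(1+2\bar\lambda\kappa),$$

and (c) follows from $1+2x\ge e^x$ on $[0,1]$. □

## 2. AN AUXILIARY COUPLING

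In Sections 2 and 3 we assume $\Delta_j\le\Delta_*$ for all $j$. The positive constants $c,C$ depend on $\Delta_*$ only, unless stated otherwise. We let $\nu$ and $\mu=g\nu$ be as in Lemma 1.

We begin with one component $j$, and take $\tau=\Delta_j$ in Lemma 2. Let $h,h'$ be probability densities with respect to $\nu_j$, with $\max h'\le e^{\Delta_j}\min h'$. Let $(\eta,\eta')$ be a maximal coupling of $h\nu_j$ and $h'\nu_j$, so that

$$\mathbb P(\eta=\eta'=\xi)=\min\{h(\xi),h'(\xi)\}\,\nu_j(\xi).$$

On the event $\eta\ne\eta'$ the quantities

$$t:=\log\frac{h(\eta)}{h'(\eta)},\qquad u:=1-\frac{h'(\eta)}{h(\eta)},\qquad u':=1-\frac{h(\eta')}{h'(\eta')}$$

are positive. With $\kappa:=(u/4-\Delta_j)^+$ and $\kappa':=(u'/4-\Delta_j)^+$, define

$$r:=\Delta_j+\frac{\kappa+\kappa'}2,\qquad \ell:=(1+t)(u+u'),\qquad R_\lambda:=\frac{h'(\eta')}{h(\eta)}\,e^{s_\lambda-\Delta_j+(\kappa-\kappa')/2}.$$

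Observe that

$$\Delta_j\le r\le\Delta_j+\tfrac14,\qquad \ell\le8(1+t)r. \tag{3}$$

Next let

$$\alpha(\lambda):=\begin{cases}\lambda R_\lambda^{\bar\lambda},&R_\lambda\le1,\\[2pt] 1-\bar\lambda R_\lambda^{-\lambda},&R_\lambda\ge1.\end{cases}$$

In the two cases the derivative $\dot\alpha$ equals, respectively,

$$R_\lambda^{\bar\lambda}\big(1-\lambda\log R_\lambda+\lambda\bar\lambda\dot s_\lambda\big)\qquad\text{and}\qquad R_\lambda^{-\lambda}\big(1+\bar\lambda\log R_\lambda+\lambda\bar\lambda\dot s_\lambda\big).$$

So $\alpha$ is continuously differentiable and increases from $0$ to $1$. The inequality of the means gives $\lambda R_\lambda^{\bar\lambda}+\bar\lambda R_\lambda^{-\lambda}\ge1$, and the assumption on $h'$ gives $|\log R_\lambda|\le t+C$. Consequently

$$\alpha\le\lambda R_\lambda^{\bar\lambda},\qquad1-\alpha\le\bar\lambda R_\lambda^{-\lambda},\qquad\dot\alpha\le C(1+t)\min\{R_\lambda^{\bar\lambda},R_\lambda^{-\lambda}\}. \tag{4}$$

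Given $\eta\neq\eta'$, draw a switching time $T$ with distribution function $\alpha$. Put $\zeta(\lambda):=\eta'$ for $\lambda<T$ and $\zeta(\lambda):=\eta$ for $\lambda\ge T$. If $\eta=\eta'$, put $\zeta\equiv\eta$ and $r:=\Delta_j$. Finally, introduce the random weight

$$w_\lambda(\xi):=h(\eta)^{-\lambda}h'(\eta')^{-\bar\lambda}\exp\big(\lambda r\mathbf 1_{\xi\ne\eta}+\bar\lambda r\mathbf 1_{\xi\ne\eta'}\big).$$

**Lemma 3.** *For $\xi\in X_j$ and $0<\lambda<1$,*

$$\mathbb E\big[w_\lambda(\xi);\ \zeta(\lambda)=\xi\big]\le\gamma_\lambda(\Delta_j)\,\nu_j(\xi), \tag{5}$$

$$\mathbb E\big[\dot\alpha(\lambda)w_\lambda(\xi)/\ell;\ \eta\ne\eta',\ \xi\in\{\eta,\eta'\}\big]\le C\nu_j(\xi), \tag{6}$$

$$\mathbb E[\ell;\ \eta\ne\eta']\le6H(h\nu_j\,|\,h'\nu_j). \tag{7}$$

*Proof.* On $\eta\ne\eta'$ the definitions yield

$$R_\lambda^{\bar\lambda}w_\lambda(\eta)=\frac{e^{\bar\lambda(s_\lambda+\kappa)}}{h(\eta)},\qquad R_\lambda^{-\lambda}w_\lambda(\eta')=\frac{e^{\lambda(s_{\bar\lambda}+\kappa')}}{h'(\eta')}. \tag{8}$$

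Suppose $h(\xi)>h'(\xi)$, and write $u=1-h'(\xi)/h(\xi)$. The event $\eta=\eta'=\xi$ contributes $(1-u)^\lambda\nu_j(\xi)$ to (5). The only other relevant event is $\eta=\xi\ne\eta'$, of probability $uh(\xi)\nu_j(\xi)$. By (4) and (8) it contributes at most $\lambda ue^{\bar\lambda(s_\lambda+\kappa)}\nu_j(\xi)$. Hence (5) follows from Lemma 2(c). On the same event $\dot\alpha w_\lambda(\xi)/\ell\le C/(uh(\xi))$, which proves (6).

If $h(\xi)<h'(\xi)$, the same argument applies with $\bar\lambda,u',\kappa'$ and the second identity in (8). If $h(\xi)=h'(\xi)$, the left sides of (5) and (6) are $\nu_j(\xi)$ and $0$.

For (7), note that $\ell\le3t+u'$. With $x=h/h'$ we have

$$\mathbb E[t;\eta\ne\eta']=\nu_j\big(h'(x-1)^+\log x\big),\qquad\mathbb E[u';\eta\ne\eta']=\nu_j\big(h'((1-x)^+)^2\big).$$

Both $(x-1)\log x$ for $x\ge1$ and $(1-x)^2$ for $x\le1$ are at most $2(x\log x-x+1)$. Integration gives (7). □

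Applied to all components, the construction yields the following estimate.

**Proposition 1.** *If $\phi\ge0$ and $\mu(\phi>0)\le v\le1/2$, then*

$$\mu(\phi^2)\le C\,\frac ML\,\big(v^{1/8}+L^{-2}\big)\,\mathcal D_\mu(\phi). \tag{9}$$

*Proof.* First let $0\le\phi\le1$ with $\mu(\phi)\le1/2$ and $\phi=1$ on a nonempty set $A$. Write $\mu(A)=e^{-a}$, so that $a\ge\log2$. We claim that

$$\mu(A)\le C\,\frac ML\big(\mu(A)^{1/8}+L^{-2}\big)\mathcal D_\mu(\phi). \tag{10}$$

*The path.* Generate $y\sim\mu(\cdot|A)$ and $y'\sim\mu$ one component after another. At stage $j$, apply the construction above to the conditional density $h_j$ of $y_j$ given $y_{<j}$ and the conditional density $h_j'$ of $y_j'$ given $y'_{<j}$. All resulting quantities receive the index $j$.

Let $J:=\{j:y_j\ne y_j'\}$. Given $(y,y')$, the times $T_j$, $j\in J$, are independent with densities $\dot\alpha_j$. The path $(\zeta_1(\lambda),\dots,\zeta_d(\lambda))$ leads from $y'$ to $y$. At time $T_j$ it changes component $j$, passing from a point $z_j^-$ to a point $z_j^+$. Since $E_j\phi$ agrees at these two points,

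$$\tfrac12\le\mathbb E[\phi(y)-\phi(y')]\le S([0,1]),\qquad S(I):=\mathbb E\sum_{j\in J,\,T_j\in I}\ \sum_\pm|D_j\phi(z_j^\pm)|. \tag{11}$$

*Its distribution.* For $x$ with all $x_j\in\{y_j,y_j'\}$, let

$$\sigma(x):=\log\frac{g(x)}{g(y)}+\sum_{j:\,x_j\ne y_j}r_j,\qquad\sigma'(x):=\log\frac{g(x)}{g(y')}+\sum_{j:\,x_j\ne y_j'}r_j .$$

Both are nonnegative, because $r_j\ge\Delta_j$. As $\prod_jh_j(y_j)=e^ag(y)$ and $\prod_jh_j'(y_j')=g(y')$, we have

$$V_\lambda(x):=e^{\lambda\sigma(x)+\bar\lambda\sigma'(x)}=e^{a\lambda}g(x)\prod_iw_{i,\lambda}(x_i).$$

Fix $j$ and $x$, and integrate over the value $\lambda$ of $T_j$. For each $\lambda$, take conditional expectations over the stages $d,d-1,\dots,1$, using (6) at stage $j$ and (5) at the others. This gives

$$\mathbb E\Big[\frac{V_{T_j}(x)}{\ell_j};\ j\in J,\ T_j\in I,\ x\in\{z_j^-,z_j^+\}\Big]\le C\mu(x)\int_Ie^{a\lambda}\Gamma(\lambda)\,d\lambda,$$

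where $\Gamma(\lambda):=\prod_i\gamma_\lambda(\Delta_i)$. By Lemma 2(b),

$$\Gamma(\lambda)\le CMe^{-cL^2(\lambda-1/2)^2}.$$

The Cauchy–Schwarz inequality now shows

$$S(I)^2\le C\,B(I)\,\mathcal D_\mu(\phi)\int_Ie^{a\lambda}\Gamma(\lambda)\,d\lambda,\qquad B(I):=\mathbb E\sum_{j\in J,\,T_j\in I}\ \sum_\pm\frac{\ell_j}{V_{T_j}(z_j^\pm)}. \tag{12}$$

We apply this to $I_1=[1/4,3/4]$ and to its complement $I_0$ in $[0,1]$.

*The ends.* Use $V_\lambda\ge1$, then (7) and Lemma 1 in each component. The chain rule for entropy and Lemma 1 on $X$ give

$$B(I_0)\le12\big(2H(\mu(\cdot|A)\,|\,\nu)+L^2/2\big)\le C(a+L^2).$$

The integral over $I_0$ is at most $CMe^{-cL^2}e^a/a$. Hence

$$S(I_0)^2\le Ce^aML^{-3}\,\mathcal D_\mu(\phi). \tag{13}$$

*The middle.* On $I_1$ we have $V_\lambda\ge e^{|\omega|/4}$, where $\omega:=\sigma'-\sigma$. The switch of component $j$ increases $\omega$ by exactly $2r_j$. So the intervals $[\omega(z_j^-),\omega(z_j^+)]$ have disjoint interiors, and their lengths are bounded by (3). Along every path, therefore,

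$$\sum_{j\in J}\sum_\pm r_je^{-|\omega(z_j^\pm)|/4}\le C\int_{\mathbb R}e^{-|\omega|/4}\,d\omega\le C.$$

By (3), $B(I_1)\le C(1+\mathbb E\max_{j\in J}t_j)$, an empty maximum being $0$.

Bayes' formula gives $h_j\le e^{\Delta_j}/\mu(A|y_{<j})$, while $h_j'\ge e^{-\Delta_j}$. Decomposing according to the first index at which the inequality holds, we find for $b\ge0$ that

$$\mathbb P\big(\mu(A|y_{<j})\le e^{-a-b}\text{ for some }j\big)\le e^{-a-b}/\mu(A)=e^{-b}.$$

Thus $\mathbb E\max_jt_j\le2\Delta_*+a+1$, and (12) yields

$$S(I_1)^2\le Ca\,e^{3a/4}\,\frac ML\,\mathcal D_\mu(\phi)\le Ce^{7a/8}\,\frac ML\,\mathcal D_\mu(\phi). \tag{14}$$

Inserting (13) and (14) into (11) proves (10).

*General $\phi$.* We use Maz'ya's dyadic truncation. For $k\in\mathbb Z$, let $\phi_k:=\min\{(\phi-2^k)^+,2^k\}$ and $A_k:=\{\phi\ge2^{k+1}\}$. The $\phi_k$ are nondecreasing functions of $\phi$ with sum $\phi$, so $\sum_k\mathcal D_\mu(\phi_k)\le\mathcal D_\mu(\phi)$. Apply (10) to $2^{-k}\phi_k$ and $A_k$, and use $\mu(\phi^2)\le\sum_k4^{k+2}\mu(A_k)$. □

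## 3. MIXING OF THE METROPOLIS SAMPLER

We start with the energy that limits any extension of (1).

**Example.** Let all $n_j$ be even, and choose $\chi_j\colon X_j\to\{-1,1\}$ with $U_j(\chi_j)=0$. Put

$$Y(x):=\tfrac12\sum_j\Delta_j\chi_j(x_j),\qquad f^*:=-|Y|.$$

Then $f^*\in\mathcal F$. It is the minimum of two separable energies.

**Proposition 2.** *Let all $n_j$ be even and $M\ge6$. Then $K(P_{f^*})\ge c\,dM/L$.*

*More generally, let $P$ be any chain with invariant distribution $\Pi_{f^*}$ which changes at most one component per step. Then $K(P)\ge cLM/\max_j\Delta_j$. If $P$ is reversible, then $K(P)\ge cLM/\max_j\Delta_j^2$.*

*Proof.* Write $\Pi=\Pi_{f^*}$. Since $U(e^{|Y|})\ge U(e^Y)=M$, we have

$$\Pi(|Y|\le b)\le e^b\,U(|Y|\le b)/M.$$

In particular $\Pi(|Y|\le1)\le1/2$. By the Berry–Esseen theorem, also

$$\Pi(|Y|\le1+\Delta_*)\le C/(LM). \tag{15}$$

Let $\phi$ be $Y$ truncated to $[-1,1]$. Then $\Pi(\phi)=0$ and $\Pi(\phi^2)\ge1/2$. For $k=K(P)$ we have $|P^k\phi|\le1/e$, and hence

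$$\Pi\big(\phi\,(I-P^k)\phi\big)\ge1/8.$$

Let $Z$ be the increment of $\phi$ in one stationary step. The left side is at most $k\,\mathbb E|Z|$. For reversible $P$ it is at most $k\,\mathbb EZ^2/2$, since $1-\beta^k\le k(1-\beta)$ for every eigenvalue $\beta$.

Now $Z=0$ unless the step starts in the set in (15), and $|Z|\le\Delta_j$ if component $j$ moves. This proves the two general bounds. For $P_{f^*}$ the component is uniform and independent of the state, so $\mathbb EZ^2\le(L^2/d)\cdot C/(LM)$. □

For equal amplitudes the reversible bound is at least $c\,dM/L$. In that case it cannot be avoided by optimizing the visiting scheme as in [11, Sect. 4], nor by any reversible state-dependent scheme.

The matching upper bound allows an additional separable term.

**Proposition 3.** *Let $f=f_0+f_1$, with $f_0$ separable and $f_1\in\mathcal F$, and put $\delta:=\varepsilon e^{-\Delta_f}$. For components of any size,*

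$$K(P_f)\le C\,\frac d\delta\Big(\log\frac{2d}\delta+\frac ML\Big).$$

*Proof.* Take $\nu=\Pi_{f_0}$ and $\mu=\Pi_f$. If $x$ and $y$ agree outside component $j$, then

$$\frac\varepsilon{n_j}\min\Big\{1,\frac{\mu(y)}{\mu(x)}\Big\}\ge\delta E_j(x,y).$$

Hence $P_f=\frac\delta d\sum_jE_j+(1-\delta)Q$ for a transition matrix $Q$ preserving $\mu$. Such a matrix increases neither relative entropy nor the variance of a density. Let $p=q\mu$ and $pP_f=q'\mu$. By convexity,

$$H(pP_f|\mu)\le H(p|\mu)-\frac\delta d\sum_jH(p|pE_j),\qquad\operatorname{Var}_\mu q'\le\operatorname{Var}_\mu q-\frac\delta d\mathcal D_\mu(q). \tag{16}$$

We follow the chain through three periods.

*First period.* Realize $P_j$ as a mixture of the uniform proposal, with weight $\varepsilon$, and another doubly stochastic matrix. Decide acceptance by a uniform variable on $[0,1]$. Call a step *fresh* if it uses the uniform proposal and this variable is at most $e^{-\Delta_f}$. Fresh proposals are always accepted. After $k_1:=\lceil(d/\delta)\log(20d)\rceil$ steps, every component has had a fresh step with probability at least $19/20$.

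Condition on a sequence of components, mixture choices and acceptance variables for which this happens. A fresh step then resamples its component uniformly. Any other step has a transition matrix bounded entrywise by twice the average of the identity and its proposal matrix. That average is doubly stochastic and acts on one component only. So the resulting distribution is at most $2^{k_1}U\le2^{k_1}e^{d\Delta_f}\mu$. At the price of an error $1/20$, we may thus continue from a distribution with relative entropy at most $k_1+d\Delta_f\le C(d/\delta)^2$.

*Second period.* Apply Lemma 1 on $X$, then (2), then Lemma 1 to the conditional distributions of single components. This gives

$$H(p|\mu)\le4\sum_jH(p|pE_j)+\tfrac32L^2 .$$

By (16), the excess of the entropy over $\frac32L^2$ contracts by the factor $1-\delta/(4d)$ in each step. After $C(d/\delta)\log(2d/\delta)$ steps we have $H(p|\mu)\le2L^2$.

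Then $p(\log^+q)\le H(p|\mu)+1\le3L^2$, so $p(q>e^{60L^2})\le1/20$. With another error $1/20$, we may continue from a density bounded by $2e^{60L^2}$.

*Third period.* We argue as in the spectral profile method [4]. Let $W:=\operatorname{Var}_\mu q$. If $W\ge8$, then $\phi:=(q-W/4)^+$ satisfies $\mu(\phi>0)\le4/W$ and $\mu(\phi^2)\ge\mu(q^2)-W/2\ge W/2$. So Proposition 1 gives

$$W\le C\,\frac ML\big(W^{-1/8}+L^{-2}\big)\mathcal D_\mu(q).$$

For $0<W<8$ the same inequality follows by applying Proposition 1 to the positive and negative parts of $q$ minus a median.

By (16), $W$ stays in $(2^{i-1},2^i]$ for at most

$$1+C\,\frac{dM}{\delta L}\big(2^{-i/8}+L^{-2}\big)$$

steps. Sum over $-6\le i\le CL^2$ and use $L^3\le CM$. After $CdM/(\delta L)$ steps we have $W\le1/100$, so the variation distance is at most $\sqrt W/2\le1/20$. The three errors add up to $3/20<1/(2e)$. □

We can now state the first main result.

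**Theorem 1.** *Let all $n_j$ be even and $\Delta_j\le\Delta_*$. Let the proposals be symmetric with $P_j\ge\varepsilon/n_j$. Then*

$$c\,d\Big(\log(2d)+\frac ML\Big)\le\sup_{f\in\mathcal F}K(P_f)\le C\,d\Big(\log(2d)+\frac ML\Big),$$

*where $c,C>0$ depend only on $\Delta_*$ and $\varepsilon$. The upper bound holds for all $n_j$.*

*Proof.* In view of Propositions 2 and 3, it remains to check the familiar bound $K(P_0)\ge cd\log(2d)$ for $f=0$. This also covers the case $M<6$. We may assume that $d$ is large.

Start uniformly on the set where all $\chi_j=1$. Let $\beta_j\in[0,2]$ be independent, each distributed as the spectral measure of $I-P_j$ at $\chi_j$. After $k$ steps the means of $\chi_j$ and of $\chi_i\chi_j$, $i\ne j$, are

$$\mathbb E(1-\beta_j/d)^k\qquad\text{and}\qquad\mathbb E\big(1-(\beta_i+\beta_j)/d\big)^k.$$

So the covariances are nonpositive. Hence $\sum_j\chi_j$ has variance at most $d$ and mean at least $d(1-2/d)^k$. Under $U$ it has mean $0$ and variance $d$. Chebyshev's inequality separates the two distributions for $k\le cd\log d$. □

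We have $c\sum_j\Delta_j^2\le\log M\le\frac18\sum_j\Delta_j^2$, and the right inequality is asymptotically exact when $\max_j\Delta_j\to0$. This gives

**Corollary 1.** *In the setting of Theorem 1, fix $\Delta_*$ and $\varepsilon$, and let $d\to\infty$.*

(a) *The worst mixing time is $O(d\log d)$ if $\sum_j\Delta_j^2\le8\log\log d$. This fails if $\max_j\Delta_j\to0$ and $\sum_j\Delta_j^2\ge b\log\log d$ for a fixed $b>8$.*

(b) *It is polynomial in $d$ if and only if $\sum_j\Delta_j^2=O(\log d)$.*

## 4. OPTIMIZING THE SAMPLER

From now on the amplitudes and component sizes are arbitrary, and constants are absolute. A *sampler* is a randomized algorithm that knows $X$ and the $\Delta_j$ and evaluates $f$ at adaptively chosen states. For every $f\in\mathcal F$, its output must be within $1/(2e)$ of $\Pi_f$ in variation distance. Let $N$ be the infimum, over all samplers, of the worst expected number of evaluations. The quantity that replaces $M$ is

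$$\Lambda:=\max_{0\le\lambda\le1}\prod_{j=1}^d\theta_j(\lambda),\qquad\theta_j(\lambda):=\max_{A\subset X_j}\frac{U_j(e^{\Delta_j\mathbf 1_A})^\lambda}{U_j(e^{\lambda\Delta_j\mathbf 1_A})}.$$

We also put $m:=\max\{1,\lceil\sum_j\Delta_j\rceil\}$.

**Lemma 4.** *Let $h$ be a positive probability density with respect to $U_j$, let $\eta\sim hU_j$, and let $\lambda\in[0,1]$. There is a random transition from $\eta$ to a point $\zeta$ such that*

$$\mathbb E\Big[\big(e^{\Delta_j\mathbf 1_{\zeta\ne\eta}}/h(\eta)\big)^\lambda;\ \zeta=\xi\Big]\le\theta_j(\lambda)U_j(\xi),\qquad\xi\in X_j.$$

*For $\lambda=1$ it leaves $\eta$ unchanged.*

*Proof.* Put $q:=h^{\bar\lambda}$, $\theta:=\theta_j(\lambda)$ and $A:=\{q>\theta\}$. By Hölder's inequality,

$$U_j(qe^{\lambda\Delta_j\mathbf 1_A})\le U_j(e^{\Delta_j\mathbf 1_A})^\lambda\le\theta\,U_j(e^{\lambda\Delta_j\mathbf 1_A}).$$

This says $e^{\lambda\Delta_j}U_j((q-\theta)^+)\le U_j((\theta-q)^+)$. Stay at $\eta$ with probability $\min\{1,\theta/q(\eta)\}$, and otherwise choose $\zeta$ proportionally to $(\theta-q)^+$. The expectation is then at most

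$$\big(\min\{q,\theta\}+(\theta-q)^+\big)(\xi)\,U_j(\xi)=\theta\,U_j(\xi).\qquad\square$$

We shall run a chain on a mixture of $\Pi_f$ and $U$, a device known from defensive importance sampling [6].

**Proposition 4.** *Let $f\in\mathcal F$, $b\ge1$ and $\mu_b:=(\Pi_f+bU)/(1+b)$. For all $\phi$,*

$$\operatorname{Var}_{\mu_b}\phi\le43\,m^2d\,\Lambda\,\mathcal D_{\mu_b}(\phi).$$

*Proof.* We use a random path, as in the flow method [13]. Write $\Pi_f=gU$, draw $y\sim\Pi_f$, and let $h_j$ be the conditional density of $y_j$ given $y_{<j}$. Given $y$, obtain independent $\zeta_j^{(i)}$ from $y_j$ by Lemma 4 with $\lambda=i/m$, for $0\le i\le m$.

Starting at $\zeta^{(m)}=y$, replace $\zeta^{(i)}$ by $\zeta^{(i-1)}$ one component at a time, until $\zeta^{(0)}$ is reached. Each direction is used $m$ times.

At a fixed position $z$ of this path, the components have parameters $\lambda_j\in\{\lambda,\lambda+1/m\}$ for some $\lambda$. The numbers $\beta_j:=e^{\Delta_j\mathbf 1_{z_j\ne y_j}}/h_j(y_j)$ satisfy $\beta_j\ge e^{-\Delta_j}$ and $\prod_j\beta_j\ge1/g(z)$. Hence $\prod_j\beta_j^{\lambda_j}\ge e^{-1}g(z)^{-\lambda}$. Successive conditioning and Lemma 4 give

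$$\mathbb E\Big[\prod_j\beta_j^{\lambda_j};\ z=x\Big]\le U(x)\prod_j\theta_j(\lambda_j)\le e\Lambda U(x), \tag{17}$$

because $\theta_j(\lambda+1/m)\le e^{\Delta_j/m}\theta_j(\lambda)$. Therefore

$$\mathbb P(z=x)\le e^2\Lambda\,g(x)^\lambda U(x)\le e^2\Lambda\,(1+b)\mu_b(x).$$

Since $\theta_j(0)=1$, the first inequality in (17) also shows that $\zeta^{(0)}\sim U$.

Take $D_j$ with respect to $\mu_b$, and put $Q:=(1+b)\mathcal D_{\mu_b}(\phi)$. Bound each increment in direction $j$ by the sum of $|D_j\phi|$ at its endpoints. The triangle inequality in $L^2$ and Cauchy–Schwarz give

$$\|\phi(y)-\phi(\zeta^{(0)})\|_2\le2em\sqrt{d\Lambda Q}.$$

As $E_j\phi$ does not depend on $x_j$, (2) gives $\operatorname{Var}_U\phi\le\sum_jU((D_j\phi)^2)\le Q/b$. Consequently

$$(1+b)\operatorname{Var}_{\mu_b}\phi\le\Pi_f\big((\phi-U(\phi))^2\big)+b\operatorname{Var}_U\phi\le\big(2em\sqrt{d\Lambda}+1\big)^2Q+Q.$$

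The right side is at most $43m^2d\Lambda Q$. □

**Theorem 2.** *Let $n_*:=\max_j\min\{n_j,e^{2\Delta_j}\}$. For all amplitudes and component sizes,*

$$0.3\,\Lambda-\tfrac32\ \le\ N\ \le\ C\,n_*\,d^2m^3\log(2m)\,\Lambda .$$

*Moreover $\Lambda\le\prod_j\cosh(\Delta_j/4)$. For fixed $d$ and amplitudes, $\Lambda$ tends to this value as $\min_jn_j\to\infty$.*

*Proof. Lower bound.* We hide a region of large mass, as is customary in information-based complexity; see [7, 12]. Let $\lambda$ and $A_1,\dots,A_d$ attain $\Lambda$. Replace the $A_j$ by independent uniformly random sets of the same sizes, and put

$$G(x):=\prod_j\frac{e^{\Delta_j\mathbf 1_{A_j}(x_j)}}{U_j(e^{\Delta_j\mathbf 1_{A_j}})},\qquad f:=-\log\max\{1,G\},\qquad W:=\{G>1\}.$$

Then $f\in\mathcal F$, $U(G)=1$ and $U(G^\lambda)=1/\Lambda$. Thus $U(W)\le1/\Lambda$ and $U(G\mathbf 1_{W^c})\le1/\Lambda$. Since $U(\max\{1,G\})\le2$, it follows that $\Pi_f(W)\ge(1-1/\Lambda)/2$. By symmetry, each fixed state lies in $W$ with probability at most $1/\Lambda$.

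Run a sampler of cost $N'$ on $f$ and on the zero energy, with the same random numbers. The first run can output a point of $W$ only if the second evaluates or outputs such a point. The second run is independent of $W$. Hence

$$\frac{N'+1}\Lambda\ge\frac12\Big(1-\frac1\Lambda\Big)-\frac1{2e},$$

which gives the lower bound.

*Upper bound.* Evaluate $f$ at some $x_0$, and let $a_i:=e^{-f(x_0)+m-i}$. For $i=0,1,\dots,2m$ in turn, make ten independent trials of the following kind.

1. Start from $U$ and run the chain $\frac1d\sum_jE_j$ for the distribution proportional to $e^{-f}+a_i$, for $\lceil86m^2d^2\Lambda\log(150m)\rceil$ steps.
2. Accept the final state $x$ with probability $e^{-f(x)}/(e^{-f(x)}+a_i)$.

Output the first accepted state, or $x_0$ if there is none.

Let $Z:=U(e^{-f})$. Since $a_0\ge Z\ge a_{2m}$, there is an $i_*$ with $Z\le a_{i_*}\le eZ$. For $i\le i_*$ the target is $\mu_b$ with $b=a_i/Z\ge1$. The initial density is then at most $2$, so its variance is at most $1$. By Proposition 4 and the variance estimate in (16) with $\delta=1$, each such trial ends within $1/(300m)$ of its target. Replacing these at most $30m$ trials by exact samples changes the output distribution by at most $1/10$.

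With exact samples, an accepted state has distribution $\Pi_f$. All ten trials at level $i_*$ fail with probability at most $(e/(1+e))^{10}<1/20$. So the total error is below $1/(2e)$.

One step in direction $j$ needs $n_j$ evaluations by enumeration. Alternatively, use rejection sampling with $e^{\Delta_j}$ times the current weight as envelope, at expected cost at most $e^{2\Delta_j}$. This gives the stated cost.

*The value of $\Lambda$.* Apply Lemma 2(a) with $\tau=\Delta_j/2$ to the two-valued function $x=s_\lambda-\Delta_j+\Delta_j\mathbf 1_A$. We get

$$\gamma_\lambda(\tau)\,U_j(e^{\lambda x})=\bar\lambda+\lambda U_j(e^x)\ge U_j(e^x)^\lambda .$$

Hence $\theta_j(\lambda)\le\gamma_\lambda(\Delta_j/2)\le\cosh(\Delta_j/4)$. Equality holds for $\lambda=1/2$ and $U_j(A)=1/(1+e^{\Delta_j/2})$. This proportion can be approached as $n_j\to\infty$. □

In particular $\Lambda\le\sqrt M$. Unlike Theorem 1, Theorem 2 leaves a polynomial gap, which we have not closed.

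## 5. APPLICATION: THE PORTION OF A GRID THAT MUST BE VISITED

Let $X=\mathbb Z_n^d$, and let all amplitudes equal $\Delta$. For even $n$ and fixed $\Delta>0$ and $\varepsilon$, Theorem 1 shows that the worst Metropolis mixing time has order

$$\sqrt d\,\cosh(\Delta/2)^d .$$

For large $d$ this exceeds the number of states as soon as $\cosh(\Delta/2)>n$. So the counting of steps used in [11] breaks down at an amplitude independent of $d$. With the sampler of Section 4, however, Mathé's condition $\Delta\ll d\log n$ is sufficient without separability. It is also necessary, up to a constant factor.

**Corollary 2.** *Let $n\ge2$ and $d\ge20$.*

(a) *If $\Delta\le\frac1{20}d\log n$, then $N/n^d\le C/(nd)$.*

(b) *If $\Delta\ge d\log n$, then $N/n^d\ge1/4$.*

*Proof.* (a) Since $\mathcal F$ grows with $\Delta$, we may take $\Delta=\frac1{20}d\log n$. Put $q_\lambda:=1+(n-1)e^{-\lambda\Delta}\in[1,n]$. For nonempty $A$, the function $v:=e^{\Delta(\mathbf 1_A-1)}\le1$ satisfies $U_j(v)\le U_j(v^\lambda)$ and $U_j(v^\lambda)\ge q_\lambda/n$. The empty set gives the ratio $1$ in the definition of $\theta_j$. Therefore

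$$\theta_j(\lambda)/n\le n^{-\lambda}q_\lambda^{-\bar\lambda}\le\min\{n^{-\lambda},1/q_\lambda\}.$$

If $\lambda\Delta\ge\frac12\log(nd)$, then $n^{-\lambda d}\le(nd)^{-10}$. Otherwise $q_\lambda\ge1+\frac12\sqrt{n/d}$, and so

$$q_\lambda^d\ge\binom d{20}\Big(\frac n{4d}\Big)^{10}\ge c\,(nd)^{10}.$$

Thus $\Lambda/n^d\le C(nd)^{-10}$. As $n_*\le n$ and $m\le d^2\log n$, the remaining factor in Theorem 2 is at most $C(nd)^9$.

(b) Let $f=-d\log n$ at one uniformly random state, and $f=0$ elsewhere. Then $f\in\mathcal F$, and this state has mass above $1/2$. Comparing with the zero energy as in Theorem 2 gives $(N+1)/n^d\ge\frac12-\frac1{2e}$. □
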